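# AUDITING MEAN-FIELD EQUILIBRIUM CLAIMS UNDER ADAPTIVE DRIFT: THE EXACT CHARACTERISTIC TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit of a mean-field equilibrium claim collects trajectories until it can certify or refute the claim. The known rate for these audits assumes that repeating an experiment reproduces one fixed law. We let each model specify a convex set of laws, from which an adversary who knows the past chooses before every episode. The adversary may also exchange the model for another with the same verdict a sublinear number of times. We determine the exact first-order cost of this problem. A single randomized audit has error probability at most $\delta$ against all such adversaries. If the adversary stays in a closed convex set $K$ of same-verdict laws, unknown to the auditor, the worst-case expected time is $(\max_{Q\in K}T(Q)+o(1))\log(1/\delta)$, where $T(Q)$ is the stationary characteristic time. No valid audit has a smaller constant. The upper bound also holds almost surely and in every moment. The model class may be infinite, provided its verdict regions are closed and disjoint, and no support or moment condition is needed. For finite classes with bounded likelihood ratios, we give an explicit square-root remainder and show that its order cannot be improved.

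**Keywords:** mean-field games, equilibrium auditing, controlled sensing, adversarial hypothesis testing, approachability

## 1 INTRODUCTION

A learned solution of a mean-field game (MFG) makes two assertions: the policy is nearly a best response to the declared flow, and the policy nearly generates that flow. The MF-CAPA framework [2] tests these assertions with executable trajectory experiments. Its main result, Theorem 4.4, gives an anytime-valid audit satisfying
$$\limsup_{\delta\downarrow0}\frac{\tau_\delta}{\log(1/\delta)}\le T_c^*\qquad\text{almost surely},$$
where $T_c^*$ is a max–min Kullback–Leibler (KL) characteristic time. It assumes finitely many models and experiments, common support, finite second moments, and i.i.d. observations from each experiment. It does not bound the expected time.

Exact repeatability is a strong requirement for a population that can react to an audit, and a small departure already breaks validity. For two Bernoulli models with means $1/4$ and $3/4$, the audit of [2] is Wald's test. If the data have mean $1/4+r$ with $0<r<1/4$, the gambler's ruin formula shows that it selects the second model with probability of order $\delta^\theta$, where $\theta=\log_3\frac{3-4r}{1+4r}<1$.

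Allowing the laws to drift creates two difficulties. There is no longer a true law to estimate, so there is no optimal allocation to track. Moreover, each verdict is a union of convex sets, so the problem does not reduce to a least favourable pair of laws.

We ask: *how many episodes does an audit need when the system under audit adapts to it?* To first order, an adaptive system costs exactly as much as the hardest stationary system in the convex set it uses. One audit attains this cost for all such sets at once.

**Contributions.**

1. We find the exact characteristic time under adaptive drift and attain it almost surely and in every moment (Theorems 4.2 and 4.3). The setting of [2] is the case of finitely many singleton sets.
2. We allow $o(t)$ changes of model in $t$ episodes and show that information adds across the resulting segments. The formula fails for linear change budgets (Proposition 5.1).
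3. For finite classes we prove a bound at every confidence level (Theorem 4.4). A lower bound matches its dependence on confidence, class size and number of changes, up to a logarithm in the last (Proposition 5.1).

## 2 RELATED WORK AND BOUNDARY

**Stationary experimental design.** The max–min constant is due to Chernoff [7]; see also [12, 19]. Matching expected time for finite stationary classes is classical, and we do not claim that case as new. Degenne and Serré [9] identify the optimal constant for arbitrary i.i.d. bandit models and attain it with one algorithm on dominated models. They also show that it can differ from the KL formula for irregular classes. Ram and Ramdas [22, 23] treat weakly compact i.i.d. nulls for one data stream. Peng and Cheng [21] analyze lower-order terms for finite stationary classes, where square-root terms caused by ties were already known [10]. These results keep each observation law fixed.

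**Adversarial testing.** The closest work compares two convex sets. Brandão, Harrow, Lee and Peres [6] prove that adaptivity does not change the Stein exponent. Modak et al. add a choice of experiment on finite alphabets at fixed sample size [18], and treat sequential stopping without that choice [17]. In [18], a fixed randomized design suffices and deterministic designs can be worse. Pan, Li and Tan [20] study several adversarially perturbed hypotheses, and Saha and Ramdas [24] obtain instance-optimal stopping against a robust null, both for one data stream. We know of no earlier result giving the optimal constant with experiment selection, adaptive drift and verdicts that are unions of convex sets. In this setting fixed designs can lose an arbitrarily large factor (Proposition 4.1).

**Borrowed tools.** Gathering evidence against all alternatives is an approachability problem [5], which we solve by no-regret learning as in [1]. No-regret learners were used for stationary pure exploration in [8]. Adapting to an opponent's unknown restrictions is the idea of opportunistic approachability [4, 15, 16]. We use the Exp4 estimator [3], comparison with switching experts [14], and the duality between e-values and reverse information projections [13]. Our covering argument builds on the use of compactness in [22, 23]. It must additionally handle all convex subsets of both verdict regions together with the choice of experiment.

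## 3 THE AUDIT CONTRACT UNDER DRIFT

Fix a policy–flow pair, tolerances $\epsilon_1,\epsilon_2$ and a margin $\gamma>0$. As in [2], $\mathcal M_0$ contains the models in which both the response gap and the flow residual are within tolerance. In the models of $\mathcal M_1$, one of them exceeds its tolerance by at least $\gamma$. Verdict $0$ is CERTIFY and verdict $1$ is REFUTE. Write $L=\log(1/\delta)$.

**Observation interface.** The experiment library $\mathcal B$ is finite or countable, and trajectories lie in a compact metric space $\mathcal Y$. A *profile* $Q=(Q^b)_{b\in\mathcal B}$ lists one trajectory law per experiment. In the product weak topology, profiles form a compact metrizable convex set. For a design $w\in\Delta(\mathcal B)$, let $w\otimes Q$ be the law of $(B,Y)$ with $B\sim w$ and $Y\sim Q^B$. With $0\cdot\infty=0$, put
$$\mathrm{KL}_w(Q\|P)=\sum_b w_b\,\mathrm{KL}(Q^b\|P^b)=\mathrm{KL}(w\otimes Q\,\|\,w\otimes P).$$

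Each model $M$ specifies a nonempty closed convex set $K_M$ of profiles. Convexity reflects the adversary's ability to randomize. Let $U_v=\bigcup_{M\in\mathcal M_v}K_M$. Let $\mathfrak C_v$ be the family of all nonempty closed convex subsets of $U_v$, with the Hausdorff metric. The contract also specifies a nondecreasing change budget $s(t)\ge0$.

**Assumption 3.1.** The sets $U_0,U_1$ are nonempty, closed and disjoint, and $s(t)=o(t)$.

Closedness is automatic for finite classes. Disjointness is necessary, since a shared profile would generate identical data under opposite verdicts.

An audit chooses a design $w_t$ from its past observations and a random seed. It then draws $B_t\sim w_t$ and observes $Y_t$. Its decisive time $\tau$ is the time at which it returns a verdict; until then it abstains.

**Definition 3.2 (Environments and correctness).** An *environment with verdict $v$* consists of a filtration $(\mathcal G_t)$ containing the auditor's information, and $\mathcal G_{t-1}$-measurable choices $K_t\in\mathfrak C_v$ and $Q_t\in K_t$, such that:

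- given $\mathcal G_{t-1}$, the pair $(B_t,Y_t)$ has law $w_t\otimes Q_t$;
- the sequence $K_1,\dots,K_t$ changes at most $s(t)$ times.

The environment is *listed* if every $K_t$ is a model set $K_M$. An audit is *$\delta$-correct* if its probability of a wrong verdict is at most $\delta$ in every listed environment.

The profile $Q_t$ may change at every episode and may depend on $w_t$. Only changes of $K_t$ are counted.

**Recovering the stationary contract.** The setting of [2] has $s=0$ and finitely many singleton sets $K_M=\{P_M\}$. Its verdict homogeneity condition is disjointness of $U_0$ and $U_1$. Compactness of $\mathcal Y$ is no restriction there: the normalized likelihood vector is a sufficient statistic with values in $\Delta(\mathcal M)$.

## 4 AUDITABILITY UNDER ADAPTIVE DRIFT

For $Q\in U_v$ and $K\in\mathfrak C_v$, define
$$D(Q)=\sup_{w\in\Delta(\mathcal B)}\ \min_{P\in U_{1-v}}\mathrm{KL}_w(Q\|P),\qquad D(K)=\min_{Q\in K}D(Q),\qquad T=1/D. \tag{1}$$
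The minima are attained and $D$ is bounded away from zero (Appendix A.1). We allow $D=\infty$. In the setting of [2], $T(P_M)=T_c^*$.

### 4.1 Two obstructions and the lower bound

**Proposition 4.1 (Deterministic and fixed designs fail).** *Let $\delta<1/2$.*

*(a) There is a contract with two models and two experiments, satisfying Assumption 3.1, with the following property. Every $\delta$-correct audit that chooses $B_t$ as a deterministic function of past observations has $\mathbb P(\tau<\infty)\le2\delta$ in some listed environment.*

*(b) For every $n$, there is a contract with $n$ experiments and a model set $K$ with $T(K)>0$, with the following property. Every $\delta$-correct audit with a fixed design has $\mathbb E\tau\ge nT(K)\,\mathrm{kl}(1-\delta,\delta)$ in some stationary environment in $K$.*

Here $\mathrm{kl}$ is binary relative entropy. Appendix A.2 gives both constructions. Part (a) is the phenomenon found in [18], and it rules out the deterministic tracking used in [2]. Part (b) shows that the fixed designs of [18] are not enough either.

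**Theorem 4.2 (Lower bound).** *Let $\delta<1/2$, and let $(K_t)$ be a deterministic sequence in $\mathfrak C_v$ that respects the change budget. There is an environment with these sets in which every $\delta$-correct audit satisfies*
$$\mathbb E\sum_{t\le\tau}D(K_t)\ \ge\ \mathrm{kl}(1-\delta,\delta). \tag{2}$$

Appendix A.3 applies the usual change of measure with a separate alternative on each segment. For constant $K_t=K$, the proof uses only stationary environments and gives $\mathbb E\tau\ge T(K)\,\mathrm{kl}(1-\delta,\delta)$.

### 4.2 One anytime-valid audit for all convex sets

**Theorem 4.3 (Validity and exact rate under adaptive drift).** *Under Assumption 3.1, there is an audit whose sampling rule does not depend on $\delta$ and whose decisive times $\tau_\delta$ have the following properties.*

*(a) In every environment, listed or not, the error probability is at most $\delta$ and $\mathbb E\tau_\delta<\infty$.*

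*(b) For every $K\in\mathfrak C_0\cup\mathfrak C_1$ and every real $p\ge1$,*
$$\lim_{\delta\downarrow0}\ \sup\ \frac{(\mathbb E\,\tau_\delta^{\,p})^{1/p}}{\log(1/\delta)}\ =\ T(K)\ =\ \max_{Q\in K}T(Q), \tag{3}$$
*where the supremum is over environments with $K_t=K$ for all $t$. In each such environment, $\limsup_{\delta\downarrow0}\tau_\delta/\log(1/\delta)\le T(K)$ almost surely.*

*(c) Let $\mathfrak F\subseteq\mathfrak C_v$ be a finite family of sets with $D(K)<\infty$. If $D$ is finite and continuous on $U_v$, one may instead take $\mathfrak F=\mathfrak C_v$. Uniformly over environments with all $K_t\in\mathfrak F$,*
$$\mathbb E\sum_{t\le\tau_\delta}D(K_t)\ \le\ (1+o(1))\log(1/\delta). \tag{4}$$

Taking $K=\{Q\}$ shows that protection against drift costs nothing to first order in a stationary environment. Equations (2) and (4) match, so each episode spent in $K$ is worth exactly $D(K)$ units of evidence.

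Appendices A.4–A.6 contain the proof. The audit never estimates a profile. It keeps evidence accounts against finitely many groups of alternatives, and learns which bets increase the lowest accounts.

Let $J_0,J_1$ be disjoint finite sets of *labels*; those in $J_v$ index accounts against verdict $v$. A *bet* $a=(w,(\phi_j)_j)$ consists of a finitely supported design and one bounded Borel function $\phi_j(b,y)$ per label. Label $j$ is *safe for $K$* in this bet if
$$\mathbb E_{w\otimes P}\,e^{\phi_j}\le1\qquad\text{for all }P\in K.$$
For $\lambda\in\Lambda=\Delta(J_0)\times\Delta(J_1)$, write
$$g_j(a,Q)=\mathbb E_{w\otimes Q}\,\phi_j,\qquad g(a,\lambda,Q)=\sum_j\lambda_j\,g_j(a,Q).$$

The *mixture* of bets $(w^i,\phi^i)$ with weights $p_i$ is
$$w=\sum_ip_iw^i,\qquad \phi_j(b,y)=\sum_i\frac{p_iw^i_b}{w_b}\,\phi^i_j(b,y),$$
with $\phi_j(b,\cdot)=0$ if $w_b=0$. Mixing averages each $g_j$ and preserves uniform bounds. By Jensen's inequality it also preserves safety.

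An *expert* $x$ proposes a bet $x(t,\lambda)$; for each $t$, this is a Borel function of $\lambda$ with finite range. In the routine below, $N\ge2$ bounds $|J_0|$, $|J_1|$ and the number of experts. All proposed functions satisfy $|\phi_j|\le C$, and all designs are supported on one set of at most $\beta$ experiments. For an integer $s\ge0$, put
$$\Gamma_t=(s+1)\log N+2s\log(t+1).$$

**Algorithm 1 (Betting routine).** For $t=1,2,\dots$:

1. Obtain the two components of $\lambda_t\in\Lambda$ by exponential weights (Lemma A.2) at rate $\sqrt{\Gamma_t/t}$. Obtain expert weights $p_t$ by the same rule at rate $\sqrt{\Gamma_t/(\beta t)}$.
2. Let $(w^x,\phi^x)=x(t,\lambda_t)$, and form the $p_t$-mixture $(w_t,\phi_t)$ of these bets.
3. Draw $B_t\sim w_t$, observe $Y_t$, and set $X_{t,j}=\phi_{t,j}(B_t,Y_t)$.
4. Give label $j$ the loss $(C+X_{t,j})/(2C)$. Give expert $x$ the loss
$$z_t(x)=\frac{w^x(B_t)}{w_t(B_t)}\cdot\frac{2C-\sum_j\lambda_{t,j}\,\phi^x_j(B_t,Y_t)}{4C}.$$
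5. For $v=0,1$, report $S_v(t)=\min\sum_{u\le t}X_{u,j_u}$, minimizing over sequences in $J_v$ with at most $s$ changes.

Lemma A.5 shows that finitely many labels and experts serve all convex sets simultaneously, up to any continuous approximation of $D$ from below. The audit runs Algorithm 1 in epochs while slowly refining this approximation.

### 4.3 A bound at every confidence level

For finite classes, one run of the routine suffices.

**Theorem 4.4 (Finite confidence).** *Suppose there are $N$ models, $\mathcal B$ is finite, and the change budget is a constant integer $s$. Suppose also that $e^{-C}P^b\le Q^b\le e^CP^b$ for all $Q\in U_0$, $P\in U_1$ and $b$. There is a $\delta$-correct audit such that, in every listed environment, $m=\mathbb E\tau_\delta$ is finite and*
$$\mathbb E\sum_{t\le\tau_\delta}D(K_t)\le L+2C+16C\sqrt{|\mathcal B|\,m\,\big[(s+1)\log N+2s\log(m+1)\big]}. \tag{5}$$
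*In particular, let $s=0$, $T=T(K_M)$, $L'=L+2C$ and $A=16C\sqrt{|\mathcal B|\log N}$. Against every adaptive environment in $K_M$,*
$$\mathbb E\tau_\delta\le TL'+AT\sqrt{TL'}+A^2T^2. \tag{6}$$

The proof, in Appendix A.7, uses one label and one expert per model. No forced exploration is needed.

### 4.4 Inexact mean-field models

**Corollary 4.5.** *Let nominal profiles $P_M$ satisfy Assumption 3.1, with characteristic times $T_c^*(M)$. Replace each by*
$$K_M^r=\{Q:\mathrm{TV}(Q^b,P_M^b)\le r\text{ for all }b\}.$$
*For small $r$ the enlarged contract satisfies Assumption 3.1. Its characteristic times satisfy $T(K_M^r)\downarrow T_c^*(M)$ as $r\downarrow0$.*

Appendix A.8 gives the compactness argument. Thus a sufficiently small bound on the conditional error of each episode yields a valid audit that is first-order optimal for that bound. The errors may be biased and history dependent, as simulator or finite-population errors can be.

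## 5 SHARPNESS EXAMPLES

Fix an integer $q\ge1$. A candidate earns $0$, and a single experiment reveals the rewards $Y\in\{-1,1\}^{11^q}$ of $11^q$ deviations. In the only model of $\mathcal M_0$, the law $Q$ of $Y$ is uniform. The $j$th model of $\mathcal M_1$ has law $P_j(y)=Q(y)(1+y_j/2)$, so deviation $j$ gains $1/2$. Here $N=11^q+1$, $C=\log2$ and $D(Q)=\frac12\log\frac43$.

**Proposition 5.1 (Cost of many alternatives and changes).** *Let the change budget be a constant integer $s$ with $(s+1)q\le10^{-4}L$. Under the stationary law $Q$, every $\delta$-correct audit satisfies*
$$D(Q)\,\mathbb E\tau\ \ge\ L+\tfrac1{25}\sqrt{(s+1)qL}. \tag{7}$$
*If instead $q=1$ and $s(t)=\lfloor\alpha t\rfloor$ with $\alpha>0$, every family of $\delta$-correct audits satisfies $\liminf_{\delta\downarrow0}\mathbb E\tau_\delta/L>T(Q)$.*

Appendix A.9 contains the proof. When also $(s+1)(q+\log L)\le L$, inequality (5) gives $m=O(L)$ in this example. The excess over $L$ is then
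$$O\Big(\sqrt{L\,[(s+1)q+s\log L]}\Big),$$
with an absolute constant. This matches (7) up to constants if $s=0$ or $q\ge\log L$, and up to a factor $\sqrt{\log L}$ otherwise.

**Limitations and conclusion.** Adaptive drift within a convex set has the same first-order audit cost as the hardest fixed profile in that set, and the set need not be known. The general audit is obtained by compactness, so we claim neither computational efficiency nor a convergence rate in (3). It differs from the Track-and-Stop procedure of [2], whose expected time we do not analyze. For stationary classes that are not closed, [9] applies and our exact formula need not. We have not shown that the factor $\sqrt{|\mathcal B|}$ in (5) is necessary.

## REFERENCES

[1] J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

[2] Anonymous. Auditing learned mean-field equilibrium claims: Claim-conditioned response and flow evidence. Manuscript under review.

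[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[4] A. Bernstein, S. Mannor, and N. Shimkin. Opportunistic approachability and generalized no-regret problems. *Mathematics of Operations Research*, 39(4), 2014.

[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1), 1956.

[6] F. Brandão, A. Harrow, J. Lee, and Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Transactions on Information Theory*, 66(8), 2020.

[7] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3), 1959.

[8] R. Degenne, W. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.

[9] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

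[10] V. Dragalin, A. Tartakovsky, and V. Veeravalli. Multihypothesis sequential probability ratio tests II: Accurate asymptotic expansions for the expected sample size. *IEEE Transactions on Information Theory*, 46(4), 2000.

[11] P. Dupuis and R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[12] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[13] P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society B*, 86(5), 2024.

[14] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

[15] S. Mannor, V. Perchet, and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. arXiv:1402.2043, 2014.

[16] T. Marinov, M. Mohri, P. Okoroafor, J. Schneider, and J. Zimmert. Efficient opportunistic approachability. arXiv:2602.21328, 2026.

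[17] E. Modak, M. Bakshi, B. K. Dey, and V. Prabhakaran. Sequential adversarial hypothesis testing. arXiv:2511.10181, 2025.

[18] E. Modak, N. Sangwan, M. Bakshi, B. K. Dey, and V. Prabhakaran. Hypothesis testing for adversarial channels: Chernoff–Stein exponents. arXiv:2304.14166, 2023.

[19] S. Nitinawarat, G. Atia, and V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58(10), 2013.

[20] J. Pan, Y. Li, and V. Y. F. Tan. Asymptotic Nash equilibrium for the $M$-ary sequential adversarial hypothesis testing game. arXiv:2206.09620, 2022.

[21] C. Peng and J. Cheng. Beyond KL divergence in sequential experiment design. arXiv:2612.34882, 2026.

[22] A. Ram and A. Ramdas. Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218, 2026.

[23] A. Ram and A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280, 2026.

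[24] A. Saha and A. Ramdas. Beyond least-favorable distribution pairs: Asymptotically instance-optimal robust hypothesis testing. arXiv:2611.02130, 2026.

[25] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 1958.

## A PROOFS

### A.1 Standard facts

We use the following results.

- **(F1)** On a compact metric space, KL is jointly weakly lower semicontinuous. Also $\mathrm{KL}(\mu\|\nu)=\sup_\phi\{\mathbb E_\mu\phi+1-\mathbb E_\nu e^\phi\}$, over continuous $\phi$. Optimizing an additive constant turns this into the Donsker–Varadhan formula [11, Lemma 1.4.3].
- **(F2)** Consider a real function on a product of convex subsets of topological vector spaces, the first of which is compact. If it is continuous and convex in the first variable, and continuous and concave in the second, then $\inf\sup=\sup\inf$ [25].
- **(F3)** A nonnegative supermartingale starting at $1$ ever reaches $e^x$ with probability at most $e^{-x}$ (Ville). A sum of at most $n$ submartingale differences, each bounded by $c$ in absolute value, is at most $-x<0$ with probability at most $e^{-x^2/(2nc^2)}$ (Azuma–Hoeffding).
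- **(F4)** The nonempty closed subsets of a compact metric space form a compact space in the Hausdorff metric. On it, $K\mapsto\min_Kh$ is continuous whenever $h$ is. Limits of convex sets of profiles are convex, so $\mathfrak C_v$ is compact.

By (F1), $\mathrm{KL}_w$ is jointly lower semicontinuous. Minimizing over a compact set and taking suprema both preserve lower semicontinuity. Hence $D$ is lower semicontinuous on $U=U_0\cup U_1$, and the minima in (1) are attained. For $w$ of full support, $\mathrm{KL}_w$ is positive on the compact set $U_v\times U_{1-v}$. Therefore $\min_UD>0$.

Finitely supported designs suffice in (1). Indeed, suppose $\mathrm{KL}_w(Q\|\cdot)>r$ on $U_{1-v}$. The sets on which successive partial sums exceed $r$ form an increasing open cover. One partial sum therefore exceeds $r$ everywhere, and renormalizing its weights cannot decrease it.

**Lemma A.1 (Change of measure; cf. [12]).** *Let two listed environments with opposite verdicts use deterministic profiles $(Q_t)$ and $(P_t)$. If a $\delta$-correct audit with $\delta<1/2$ stops almost surely in the first, then, in that environment,*
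$$\mathbb E\sum_{t\le\tau}\mathrm{KL}(Q_t^{B_t}\|P_t^{B_t})\ge\mathrm{kl}(1-\delta,\delta).$$

*Proof.* By the chain rule, the left side bounds the KL divergence between the transcripts stopped at $\tau\wedge n$. Apply data processing to the event that the first environment's verdict is returned by time $n$. Its probability has limit at least $1-\delta$ in the first environment and is at most $\delta$ in the second. Let $n\to\infty$. □

### A.2 The two obstructions

*Proof of Proposition 4.1.* (a) Take a one-stage game with two equally likely states and a correctly declared flow. The candidate earns $1/2$, and a deviation in state $b$ earns $\mathrm{Ber}(p_b)$. Experiment $b$ observes this reward. The two model sets are
$$\{p_1+p_2=0.8,\ 0.2\le p_1\le0.6\},\qquad\{p_1+p_2=1.2,\ 0.4\le p_1\le0.8\}.$$
They are disjoint. The response gap $\frac12\sum_b(p_b-\frac12)^+$ is at most $0.05$ on the first and at least $0.1$ on the second. Their verdicts are therefore opposite for $\epsilon_1=\gamma=0.05$.

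An environment that can predict $B_t$ can set $p_{B_t}=1/2$ in either set. The two transcripts then have the same law. Each verdict is wrong in one of the environments, so each has probability at most $\delta$.

(b) Let $\mathcal Y=\{1,\dots,n\}\times\{0,1\}$, and let $e_j$ be the point mass at $j$. The only model of $\mathcal M_0$ has $K=\{Q_\theta:\theta\in\Delta(\{1,\dots,n\})\}$, where $Q_\theta^b=\theta\times\mathrm{Ber}(1/2)$. The $j$th model of $\mathcal M_1$ is the singleton with
$$P_j^j=e_j\times\mathrm{Ber}(3/4),\qquad P_j^b=e_j\times\mathrm{Ber}(1/2)\quad(b\ne j).$$
Put $\kappa=\mathrm{kl}(1/2,3/4)$. Then $\mathrm{KL}_w(Q_\theta\|P_j)$ equals $w_j\kappa$ if $\theta=e_j$, and is infinite otherwise. Hence $D(K)=\kappa$. A fixed design has some $w_j\le1/n$. If $\mathbb E\tau<\infty$ under $Q_{e_j}$, Lemma A.1 with alternative $P_j$ gives the claim. □

### A.3 Segmentwise change of measure

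*Proof of Theorem 4.2.* Let $I_1,I_2,\dots$ be the maximal intervals on which $K_t$ is constant. On $I_i$, use a fixed minimizer $Q_i$ of $D$ over that set. Each $Q_i$ lies in a model set, so these data are also those of a listed environment.

We may assume that the left side of (2) is finite. Then $\mathbb E\tau<\infty$, since $\min_UD>0$. Let $n_{ib}$ be the expected number of $t\in I_i$ with $t\le\tau$ and $B_t=b$, and put $n_i=\sum_bn_{ib}$. By (1), some $P_i\in U_{1-v}$ satisfies
$$\sum_bn_{ib}\,\mathrm{KL}(Q_i^b\|P_i^b)\le n_iD(Q_i).$$
Using $P_i$ on $I_i$ defines a listed environment of the opposite verdict, with no additional change times. Sum over $i$ and apply Lemma A.1. □

### A.4 The betting routine

The first lemma is a standard form of expert tracking [14]. We prove the version needed here.

**Lemma A.2 (Exponential weights).** *Fix a set of at most $N$ elements and positive nonincreasing rates $\eta_t$. There is a rule that computes positive probability vectors $p_t$ from past nonnegative losses $z_u$, such that*
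$$\sum_{t\le n}\big(\langle p_t,z_t\rangle-z_t(x_t)\big)\le\frac{\Gamma_n}{\eta_n}+\frac12\sum_{t\le n}\eta_t\langle p_t,z_t^2\rangle$$
*for every $n$ and every sequence $x_1,\dots,x_n$ with at most $s$ changes.*

*Proof.* A code consists of elements $y_0,\dots,y_s$ and positive integers $t_1,\dots,t_s$, with $t_0=1$. At time $t$ it selects $y_i$ for the largest $i$ with $t_i\le t$. Give it prior mass
$$\nu=N_0^{-(s+1)}\prod_{i=1}^s\frac1{t_i(t_i+1)},$$
where $N_0\le N$ is the size of the set. Every sequence in the statement is selected by a code of mass at least $e^{-\Gamma_n}$.

Let $Z_t$ be a code's cumulative loss. Let $p_t$ be the law of the selected element under code weights proportional to $\nu e^{-\eta_tZ_{t-1}}$. The function $F_t(\eta)=-\eta^{-1}\log\mathbb E_\nu e^{-\eta Z_t}$ is nonincreasing in $\eta$, by monotonicity of power means. Using $-\log y\ge1-y$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and setting $\eta_0=\eta_1$,
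$$F_t(\eta_t)-F_{t-1}(\eta_{t-1})\ge-\eta_t^{-1}\log\langle p_t,e^{-\eta_tz_t}\rangle\ge\langle p_t,z_t\rangle-\tfrac{\eta_t}2\langle p_t,z_t^2\rangle.$$
Sum over $t$, and use $F_0=0$ and $F_n(\eta_n)\le\sum_{t\le n}z_t(x_t)+\Gamma_n/\eta_n$. □

**Lemma A.3 (Total evidence).** *Run Algorithm 1 against any predictable profiles $Q_t$. For every bounded stopping time $\tau$ and every predictable expert sequence $(x_t)$ with at most $s$ changes,*
$$\mathbb E[S_0(\tau)+S_1(\tau)]\ge\mathbb E\sum_{t\le\tau}g\big(x_t(t,\lambda_t),\lambda_t,Q_t\big)-16C\,\mathbb E\sqrt{\beta\tau\Gamma_\tau}.$$
*The same holds conditionally on $\mathcal G_0$.*

*Proof.* The sequence $\Gamma_t/t$ decreases, so Lemma A.2 applies. Also $\sum_{t\le n}\sqrt{\Gamma_t/t}\le2\sqrt{n\Gamma_n}$. Label losses lie in $[0,1]$, so for each $v$, pathwise,
$$\sum_{t\le n}\sum_{j\in J_v}\lambda_{t,j}X_{t,j}-S_v(n)\le4C\sqrt{n\Gamma_n}. \tag{8}$$

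Expert losses are nonnegative. Since $p_t$ is positive, $w_t$ charges every proposed experiment. The definition of a mixture gives
$$\langle p_t,z_t\rangle=\frac{2C-\sum_j\lambda_{t,j}X_{t,j}}{4C},\qquad\mathbb E[z_t(x)\mid\mathcal G_{t-1}]=\frac{2C-g(x(t,\lambda_t),\lambda_t,Q_t)}{4C},$$
and
$$\mathbb E[\langle p_t,z_t^2\rangle\mid\mathcal G_{t-1}]\le\sum_{b:\,w_t(b)>0}\ \sum_x\frac{p_t(x)\,w^x(b)^2}{w_t(b)}\le\beta.$$
Apply Lemma A.2 at $n=\tau$ and take expectations. Both $x_t$ and $\{t\le\tau\}$ are $\mathcal G_{t-1}$-measurable, so
$$\mathbb E\sum_{t\le\tau}\Big(g(x_t(t,\lambda_t),\lambda_t,Q_t)-\sum_j\lambda_{t,j}X_{t,j}\Big)\le8C\,\mathbb E\sqrt{\beta\tau\Gamma_\tau}.$$
Add (8) for $v=0$ and $v=1$. □

### A.5 Reduction to finitely many labels and experts

**Lemma A.4 (An expert for one convex set).** *Let $K\in\mathfrak C_v$. Let $a_1,\dots,a_k$ be bets with $\phi_j=0$ for $j\in J_v$, and with each $g_j(a_i,\cdot)$ continuous on $K$. Suppose that*
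$$\max_i\min_{j\in J_{1-v}}g_j(a_i,Q)>r\qquad\text{for all }Q\in K.$$
*Then there is a Borel map $x$ with finite range, from $\Lambda$ to mixtures of these bets, such that $g(x(\lambda),\lambda,Q)>r$ for all $\lambda\in\Lambda$ and $Q\in K$.*

*Proof.* Fix $\lambda$. Compactness gives $\min_{Q\in K}\max_ig(a_i,\lambda,Q)>r$. The payoff is affine in $Q$ and in the mixture weights. By (F2), some mixture $a$ has $\min_{Q\in K}g(a,\lambda,Q)>r$. This inequality persists on a neighbourhood of $\lambda$. Take a finite subcover of $\Lambda$, and assign to each point the mixture of the first neighbourhood containing it. □

For continuous $f$, write $f(K)=\min_Kf$.

**Lemma A.5 (Finite reduction).** *Let $f:U\to\mathbb R$ be continuous with $f<D$. There are finite label sets, finitely many time-independent experts, and Borel maps $K\mapsto j(K)\in J_v$ and $K\mapsto x_K$ on each $\mathfrak C_v$, such that:*

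*(i) label $j(K)$ is safe for $K$ in every bet of every expert;*

*(ii) $g(x_K(\lambda),\lambda,Q)\ge f(K)$ for all $\lambda\in\Lambda$ and $Q\in K$.*

*Proof. Step 1: one profile against all opposite sets.* Fix $Q\in U_v$. Choose a finitely supported $w_Q$ with $\min_{P\in U_{1-v}}\mathrm{KL}_{w_Q}(Q\|P)>f(Q)$. For each $K'\in\mathfrak C_{1-v}$, (F1) and (F2) give a continuous $\psi$ on $\operatorname{supp}(w_Q)\times\mathcal Y$ such that
$$\mathbb E_{w_Q\otimes Q}\,\psi+1-\alpha>f(Q),\qquad\alpha=\max_{P\in K'}\mathbb E_{w_Q\otimes P}\,e^\psi.$$
Since $\log\alpha\le\alpha-1$, the function $\phi=\psi-\log\alpha-\varepsilon$ satisfies, for small $\varepsilon>0$,
$$\max_{P\in K'}\mathbb E_{w_Q\otimes P}\,e^\phi<1,\qquad\mathbb E_{w_Q\otimes Q}\,\phi>f(Q). \tag{9}$$
Extend $\phi$ by zero to the other experiments.

The first inequality in (9) is an open condition on $K'$. By (F4), there is a finite set $\Phi_Q$ of such functions that contains a solution of (9) for every $K'\in\mathfrak C_{1-v}$. By continuity, $Q$ has an open neighbourhood $O_Q\subseteq U_v$ such that
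$$\mathbb E_{w_Q\otimes Q'}\,\phi>f(Q')\qquad\text{for all }Q'\in O_Q\text{ and }\phi\in\Phi_Q.$$

*Step 2: labels shared across designs.* Cover $U_v$ by $O_{Q_1},\dots,O_{Q_k}$, and set $J_{1-v}=\prod_i\Phi_{Q_i}$. Do this for both values of $v$.

For verdict $v$, define basic bets $a_1,\dots,a_k$ as follows. Bet $a_i$ has design $w_{Q_i}$. It assigns to $j\in J_{1-v}$ the $i$th coordinate of $j$, and assigns zero to labels in $J_v$. Then
$$\max_i\min_{j\in J_{1-v}}g_j(a_i,Q)>f(Q)\qquad\text{for all }Q\in U_v. \tag{10}$$

For $K'\in\mathfrak C_{1-v}$, let the $i$th coordinate of $j(K')$ be the first element of $\Phi_{Q_i}$ satisfying (9) for $Q_i$ and $K'$. This map is Borel. The zero function is always safe. Hence $j(K')$ is safe for $K'$ in the basic bets of both verdicts and in all their mixtures. This proves (i) for any experts built from these bets.

*Step 3: experts for all sets.* Fix $K\in\mathfrak C_v$. By (10) and compactness, Lemma A.4 applies with some $r>f(K)$. Let $x$ be the resulting expert, and put $h(Q)=\inf_\lambda g(x(\lambda),\lambda,Q)$. The functions in this infimum are linear combinations, with bounded coefficients, of finitely many continuous functions. They are equicontinuous, so $h$ is continuous on $U_v$.

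We have $h(K)\ge r>f(K)$. By (F4), $h(K')>f(K')$ for all $K'$ in a neighbourhood of $K$. Take a finite subcover of $\mathfrak C_v$, and assign to each set the expert of the first neighbourhood containing it. This proves (ii). □

### A.6 Validity and the exact rate

*Proof of Theorem 4.3.*

**Construction.** Fix a compatible metric on profiles and define
$$f_k(Q)=\min\Big\{k,\ \inf_{Q'\in U}\big[D(Q')+k\operatorname{dist}(Q,Q')\big]\Big\}-\frac1k.$$
These functions are continuous, with $|f_k|\le k$ and $f_k<D$. They increase to $D$ by lower semicontinuity. On a compact set with $\min D>r$, the open sets $\{f_k>r\}$ form an increasing cover. Hence $\min f_k\uparrow\min D$ on every compact subset of $U$.

Apply Lemma A.5 to $f_k$, and call the resulting labels and experts *level $k$*. Let $N_k,\beta_k$ and $C_k\ge k$ be its parameters for Algorithm 1. Choose an integer $\ell_k\ge1$ with
$$16C_k\sqrt{\beta_k\ell_k\log N_k}\le\ell_k/k,$$
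and put $c_k=\max_{i\le k}\ell_iC_i$. Because $s(t)=o(t)$, there are integers $0=t_1<t_2<\cdots$ such that, for $k\ge2$ and all $t\ge t_k$,
$$c_k\le t^{1/4},\qquad c_k\,s(t)\le t/k.$$
Set $k(t)=\max\{k:t_k\le t\}$ and $c(t)=c_{k(t)}$. Then $k(t)\to\infty$ and $c(t)s(t)=o(t)$. Also $c(t)\le t^{1/4}$ for $t\ge t_2$.

Divide time into deterministic epochs. An epoch $e$ that begins after $t$ episodes restarts Algorithm 1 at level $k_e=k(t)$, with change parameter $0$, for $\ell_{k_e}$ episodes. Let $Z_{e,v}$ be its final value of $S_v$, and define
$$R_v(t)=\sum_{e\text{ completed by }t}Z_{e,v}-c(t)s(t).$$
The audit stops when some $R_v(t)\ge L$ and returns $1-v$.

From now on, fix an environment with verdict $v$. Let $K^e$ be the set in force at the first episode of epoch $e$. Let $\bar t$ be the end of the last epoch completed by $t$. At most $s(t)$ of these epochs contain a change of set.

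**Validity.** Writing $e(u)$ for the epoch of episode $u$, put
$$V_t=\sum_{u\le t}\mathbf 1\{K_u=K^{e(u)}\}\,X_{u,\,j(K^{e(u)})}.$$
The indicators and labels are predictable. By Lemma A.5(i), $e^{V_t}$ is a supermartingale.

Each $Z_{e,v}$ is at most the total of label $j(K^e)$ over epoch $e$. The indicators remove terms only in epochs containing a change, and alter each such total by at most $c(t)$. Thus $R_v(t)\le V_{\bar t}$. By (F3),
$$\mathbb P\Big(\sup_tR_v(t)\ge x\Big)\le e^{-x}\qquad(x>0). \tag{11}$$
A wrong verdict requires $R_v(t)\ge L$ for some $t$, so its probability is at most $\delta$.

**Growth of evidence.** For $u$ in epoch $e$, let $G_u=g(x_{K^e}(\lambda_u),\lambda_u,Q_u)$. Put
$$W_e=Z_{e,0}+Z_{e,1}-\sum_{u\in e}(G_u-1/k_e).$$
By Lemma A.3 and the choice of $\ell_k$, $W_e$ has nonnegative conditional mean at the start of the epoch. For epochs completed by $t$, $|W_e|\le5c(t)$. Therefore, for $\varepsilon>0$ and $t\ge t_2$,
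$$\mathbb P\Big(\sum_{e\text{ completed by }t}W_e\le-\varepsilon t\Big)\le e^{-\varepsilon^2\sqrt t/50}. \tag{12}$$

In an epoch without a change, Lemma A.5(ii) gives $G_u\ge f_{k_e}(K_u)$. In every epoch, $G_u\ge-2C_{k_e}\ge f_{k_e}(K_u)-3C_{k_e}$. Consequently,
$$R_0(t)+R_1(t)\ge\sum_{u\le\bar t}\Big(f_{k_{e(u)}}(K_u)-\frac1{k_{e(u)}}\Big)+\sum_{e\text{ completed by }t}W_e-5c(t)s(t). \tag{13}$$

**Stopping.** Suppose all $K_t$ lie in a family $\mathfrak F$. Let $d:\mathfrak F\to[d_-,d_+]\subset(0,\infty)$ be measurable, with
$$\liminf_{k\to\infty}\ \inf_{K\in\mathfrak F}\,[f_k(K)-d(K)]\ge0. \tag{14}$$
Since $k_{e(u)}\to\infty$ and $t-\bar t\le c(t)$, the first sum in (13) is at least $\sum_{u\le t}d(K_u)-o(t)$. The $o(t)$ term is deterministic and does not depend on the environment.

Fix $0<\varepsilon<d_-/3$. By (11)–(13), for all $t$ beyond a deterministic $t_\varepsilon\ge1$,
$$R_{1-v}(t)\ge\sum_{u\le t}d(K_u)-3\varepsilon t, \tag{15}$$
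except with probability $e^{-\varepsilon t}+e^{-\varepsilon^2\sqrt t/50}$. Let $\sigma\ge t_\varepsilon$ be the first integer from which (15) holds forever. It does not depend on $\delta$. A union bound shows that each of its moments is bounded uniformly over these environments.

The right side of (15) tends to infinity, so $\tau_\delta<\infty$ almost surely. If $\tau_\delta>\sigma$, apply (15) at $t=\tau_\delta-1$, where $R_{1-v}(t)<L$, and use $t\le\sum_{u\le t}d(K_u)/d_-$. Including the case $\tau_\delta\le\sigma$, we obtain, simultaneously for all $\delta$,
$$\sum_{u\le\tau_\delta}d(K_u)\le\frac{L}{1-3\varepsilon/d_-}+d_+\sigma. \tag{16}$$

For (a), take $\mathfrak F=\mathfrak C_v$ and a constant $0<d<\min_UD$.

For (b), take $\mathfrak F=\{K\}$ and a constant $0<d<D(K)$. Divide (16) by $dL$ and let $\delta\downarrow0$, then $\varepsilon\downarrow0$ and $d\uparrow D(K)$. This gives the upper bound almost surely and in every moment. Theorem 4.2, Jensen's inequality and $\mathrm{kl}(1-\delta,\delta)/L\to1$ give the reverse inequality in (3).

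For (c), take $d(K)=D(K)$. For finite $\mathfrak F$, condition (14) follows from $f_k(K)\uparrow D(K)$. For finite continuous $D$, it follows from Dini's theorem. Take expectations in (16). □

### A.7 Finite confidence

*Proof of Theorem 4.4.* Take $J_v=\mathcal M_v$. Fix $M\in\mathcal M_v$ and a time $t$. Put $r=D(K_M)-C2^{-t}$, which is finite because $D\le C$.

For $Q\in K_M$, choose $w$ with $\min_{P\in U_{1-v}}\mathrm{KL}_w(Q\|P)>r$. For $j\in J_{1-v}$, let $P_j$ minimize $\mathrm{KL}_w(Q\|\cdot)$ over the set of model $j$, and put
$$\phi_j(b,\cdot)=\log\frac{dQ^b}{dP_j^b}\in[-C,C].$$
Set $\phi_j=0$ for $j\in J_v$.

For any $P$ in the set of model $j$, the function $\alpha\mapsto\mathrm{KL}_w(Q\|(1-\alpha)P_j+\alpha P)$ on $[0,1]$ is minimized at zero. All density ratios are bounded, so we may differentiate under the integral. This gives $1-\mathbb E_{w\otimes P}\,e^{\phi_j}\ge0$. Thus each label is safe for its own model set. This is the reverse information projection argument of [13].

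The resulting bet $a$ has $g_j(a,Q)>r$ for all $j\in J_{1-v}$. Moreover, $g_j(a,\cdot)$ is continuous on $K_M$. To see this, approximate $\phi_j(b,\cdot)$ by continuous functions in $L^1(P_j^b)$, and use $Q'^b\le e^CP_j^b$ for all $Q'\in K_M$. By compactness, finitely many such bets satisfy the hypothesis of Lemma A.4. We obtain an expert $x_M$ with
$$g(x_M(t,\lambda),\lambda,Q)\ge D(K_M)-C2^{-t}\qquad(\lambda\in\Lambda,\ Q\in K_M).$$

Run Algorithm 1 with these $N$ experts and $\beta=|\mathcal B|$. Stop when some $S_v(t)\ge L$, and return $1-v$.

In a listed environment with verdict $v$, write $K_t=K_{M_t}$, where $(M_t)$ is predictable and has at most $s$ changes. Then $S_v(n)\le\sum_{t\le n}X_{t,M_t}$, and the exponential of the right side is a supermartingale. Ville's inequality gives $\delta$-correctness. Jensen's inequality gives $\mathbb ES_v(\tau\wedge n)\le0$.

Extending a minimizing label sequence without a change shows that $S_{1-v}$ increases by at most $C$ per episode. Hence $S_{1-v}(\tau\wedge n)\le L+C$.

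Let $m_n=\mathbb E(\tau\wedge n)$. The function $m\mapsto\sqrt{m\Gamma_m}$ is concave, being a geometric mean of nonnegative concave functions. Lemma A.3 with the experts $x_{M_t}$ therefore yields
$$\mathbb E\sum_{t\le\tau\wedge n}D(K_t)\le L+2C+16C\sqrt{|\mathcal B|\,m_n\Gamma_{m_n}}.$$
The left side is at least $m_n\min_UD$, while the right side is sublinear in $m_n$. Thus $(m_n)$ is bounded, and monotone convergence gives (5).

For $s=0$, (5) reads $m\le TL'+AT\sqrt m$. Hence $\sqrt m\le AT+\sqrt{TL'}$, and substitution gives (6). □

### A.8 Inexact models

*Proof of Corollary 4.5.* Total variation is jointly weakly lower semicontinuous, so the relation defining $K_M^r$ is closed. The enlarged regions $U_v^r$ are projections of compact sets, and they decrease to $U_v$ as $r\downarrow0$. By compactness they are disjoint for small $r$.

Let $M\in\mathcal M_v$ and $d<1/T_c^*(M)$. Choose $w$ with $\mathrm{KL}_w(P_M\|\cdot)>d$ on $U_{1-v}$. The compact sets $K_M^r\times U_{1-v}^r$ decrease to a subset of the open set $\{\mathrm{KL}_w>d\}$, so they eventually lie in it. Thus $D(K_M^r)\ge d$ in the enlarged contract for small $r$. Enlarging the sets can only decrease this quantity, which gives monotonicity and the opposite bound. □

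### A.9 Many alternatives and changes

*Proof of Proposition 5.1.* We may assume $\mathbb E\tau<\infty$ under $Q$. Put
$$u=(s+1)q,\qquad h=\lfloor L/(2u)\rfloor\ge L/(4u),\qquad n=uh\le L/2.$$
Split the first $n$ episodes into $s+1$ segments of length $qh$. Assign one model of $\mathcal M_1$ to each segment, and keep the last one forever. This gives $11^u$ listed environments. Under their uniform mixture, the audit certifies with probability at most $\delta$.

We have $\log(Q/P_j)(y)=D(Q)-\theta y_j$ with $\theta=\frac12\log3$. Realize the observations as an infinite i.i.d. sequence. On each segment, let $j_t^*$ be a coordinate with the largest sum over that segment, and keep the last choice after time $n$. The mixture likelihood is pointwise at least $11^{-u}$ times that of any component. Data processing for the stopped transcript therefore gives
$$\mathrm{kl}(1-\delta,\delta)\le u\log11+D(Q)\,\mathbb E\tau-\theta\,\mathbb E\sum_{t\le\tau}Y_{t,j_t^*}. \tag{17}$$

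We first bound the segment maxima. A sum of $h$ independent signs has fourth moment at most $3h^2$. By the Paley–Zygmund inequality for its square and by symmetry, it is at least $\sqrt h/2$ with probability at least $3/32>1/11$. A given coordinate thus has segment sum at least $q\sqrt h/2$ with probability at least $11^{-q}$. Some coordinate does so with probability at least $1-1/e$.

The maximum is negative only if all coordinates have negative sums, so its negative part has mean at most $2^{-10}\sqrt{qh}$. Each segment maximum therefore has mean at least $0.3\,q\sqrt h$.

We next account for stopping. On $n$ observations, the likelihood ratio of $Q$ to $P_1$ is at most $2^n$. Treating the two verdicts separately gives
$$\mathbb P(\tau<n)\le\delta+2^n\delta\le2e^{-L/2}.$$
For $t>n$, both $j_t^*$ and $\{t\le\tau\}$ are predictable, so these terms in (17) have mean zero. It follows that
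$$\mathbb E\sum_{t\le\tau}Y_{t,j_t^*}\ge0.3\,u\sqrt h-n\,\mathbb P(\tau<n)\ge0.15\sqrt{uL}-Le^{-L/2}.$$

Since $1\le u\le10^{-4}L$, we have
$$\mathrm{kl}(1-\delta,\delta)\ge L-1,\qquad u\log11\le0.024\sqrt{uL},\qquad1+\theta Le^{-L/2}\le0.011\sqrt{uL}.$$
Also $0.15\,\theta>0.082$. Substitution in (17) gives $D(Q)\,\mathbb E\tau\ge L+0.047\sqrt{uL}$, which proves (7).

For the last assertion, take $q=1$ and $u=\lfloor aL\rfloor$, where $a=\min\{10^{-4},\alpha/4\}$. Then $h\ge1/\alpha$, so every environment above respects the budget $\lfloor\alpha t\rfloor$. The same proof gives
$$\liminf_{\delta\downarrow0}\frac{\mathbb E\tau_\delta}{L}\ge\Big(1+\frac{\sqrt a}{25}\Big)T(Q).\qquad\square$$
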